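\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathfrak E}
\newcommand{\cc}{\mathfrak c}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Spec}{\textup{Spec}}
\def\<{\langle}
\def\>{\rangle}

\title{A short proof of the convergence rate of Gibbs/Metropolis algorithms on a convex polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Metropolis walk on a bounded convex polytope, with steps of size $h$ along a finite, weakly incoming family of directions. Diaconis, Lebeau and Michel bounded its total variation distance to the uniform law after $n$ steps by $Ce^{-ng(h)}$, uniformly in the starting point and in small $h$. Here $g(h)$ is the spectral gap. They also proved a Weyl bound and the convergence of the rescaled eigenvalues to those of a Neumann Laplacian. This paper gives a short, self-contained proof of these results. The boundary is examined only for $h=1$, and convexity carries the information to all smaller steps. Under the same hypotheses, the proof also shows that each rescaled eigenvalue converges at rate $O(h)$.
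\end{abstract}

\section{Introduction}\label{sec1}

\subsection{Overview}

A simple way to sample from a bounded convex polytope $\Omega\subset\R^d$ is to fix vectors $e_1,\dots,e_p$ and repeatedly propose the move $x\to x+te_j$, with $j$ and $t\in[-h,h]$ uniform, refusing the proposals that leave $\Omega$. Diaconis, Lebeau and Michel \cite{DLM} analyzed this chain when the directions are \emph{weakly incoming}, a condition which keeps it from sticking in a corner. They showed that, for small $h$, its distance to equilibrium after $n$ steps is at most $Ce^{-ng(h)}$. The spectral gap $g(h)$ is equivalent to $\nu_1h^2$, where $\nu_1$ is the first positive Neumann eigenvalue of $-\frac1{6p}\sum_j\partial_{e_j}^2$. Their main result consists of Theorems 2.1 and 3.1 of \cite{DLM}. Both are proved in full below, under the same numbers, together with the refinement $g(h)=\nu_1h^2+O(h^3)$.

The proof in \cite{DLM} first constructs paths near each boundary point to show that an iterate of the chain dominates a ball walk, uniformly in $h$. It then calls on the analysis of ball walks in \cite{DLMlip}. Functions are extended to a torus and split by frequency, eigenfunctions are bounded in $L^\infty$, and the operator is cut into three spectral pieces, one of which is handled by a Nash inequality. Related methods treat hypoelliptic walks \cite{LM} and domains with cusps \cite{Mi}. For coordinate hit and run, which makes long moves, there are bounds with explicit dependence on the dimension \cite{NS,KV}. The constants here, like those of \cite{DLM}, are not explicit.

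The present proof uses one family of averaging operators,
\[
T_ru(x)=\Ex\,u\big((1-r)x+rY\big),\qquad 0<r\le1,
\]
where $Y$ is a suitable random point of $\Omega$. Compactness gives a Doeblin condition for the step $h=1$. A homothety centered in $\Omega$ with ratio $r$ sends accepted moves to accepted moves, so a fixed iterate of the walk with step $r$ dominates a fixed multiple of $T_r$. Cutting a long move into short ones then bounds $u-T_ru$ by the Dirichlet form of the walk with any step $h\le r$. This one inequality, \eqref{PP} below, gives the gap, the Weyl bound and a Nash inequality in a few lines each. The same operators identify the limits of the eigenvalues. The corner constructions, the extension to a torus, the eigenfunction bounds and the three-piece splitting are no longer needed.

Several ingredients are borrowed. Minorizing an iterate, and using a Nash inequality to make $C$ independent of $h$, are ideas of \cite{DLM,DLMlip}. Compactness arguments for Feller chains and the splitting of a minorized kernel are classical \cite{MT}, as is the subdivision of increments (see for instance \cite{BBM}). The route from averaging operators to a Nash inequality, and from there to $L^2$ decay, follows Diaconis and Saloff-Coste \cite{DSC}. Andrieu and Power \cite{AP} use a smoothing kernel dominated by a chain to obtain Poincar\'e inequalities. Smoothing with the profile $1-t^2$ in order to compare eigenvalues with the exact constant is taken from Burago, Ivanov and Kurylev \cite{BIK}. The contributions of this paper are the reduction to $h=1$ by homothety and the choice of a single family $T_r$ that serves all these purposes up to the boundary.

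The rest of this section fixes notation and proves the Doeblin condition. Section~\ref{sec2} treats the spectrum and Section~\ref{sec3} the total variation distance; this completes the proof. The last two sections record by-products: convergence of the resolvents in norm, and an extension to some convex sets that are not polytopes.

\subsection{Basic definitions}

Throughout, $d\ge2$ and
\[
\Omega=\{x\in\R^d:\ \ell_i(x)>b_i\text{ for }i=1,\dots,m\}
\]
is bounded and nonempty, the $\ell_i$ being linear forms. Let $\pi$ be the uniform probability on $\Omega$. Densities, the scalar product $\<\cdot,\cdot\>$ and the $L^2$ norm $\|\cdot\|$ all refer to $\pi$, and functions are real. Given a family $\E=\{e_1,\dots,e_p\}$ in $\R^d$ and $h>0$, put
\begin{equation}\label{K}
K_hf(x)=\frac1{2p}\sum_{j=1}^p\int_{-1}^1(1_\Omega f)(x+hte_j)\,dt,
\qquad M_hf=K_hf+(1-K_h1)f .
\end{equation}
Thus $K_h$ describes the accepted moves and $M_h$ is the Metropolis operator. Both are symmetric with respect to $\pi$. The operator $M_h$ is Markov, hence a contraction of $L^2$. The law of the chain after $n$ steps from $x$ is written $M_h^n(x,dy)$.

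For $x\in\overline\Omega$ let $\cc(x)$ be the number of indices $i$ with $\ell_i(x)=b_i$, and let $\cc=+\infty$ outside $\overline\Omega$. The hypothesis of \cite{DLM} is the following.

\begin{defin}
The family $\E$ is \emph{weakly incoming} to $\Omega$ if every $x\in\partial\Omega$ admits a vector $e\in\E\cup(-\E)$ with $\cc(x+te)<\cc(x)$ for all small $t>0$.
\end{defin}

It enters the proof only through the next lemma, in which the step size is fixed.

\begin{lem}\label{doeblin}
If $\E$ is weakly incoming to $\Omega$, then $\E$ spans $\R^d$, and there are $N\ge1$ and $c>0$ such that
\begin{equation}\label{D}
K_1^Nf(x)\ge c\int f\,d\pi\qquad\text{for all }x\in\Omega\text{ and all Borel }f\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Call a \emph{move} the passage from $x\in\overline\Omega$ to a point $x+te_j\in\overline\Omega$ with $0<|t|\le1$. Each boundary point has a move that lowers $\cc$, so finitely many moves bring it into $\Omega$. A linear form vanishing on $\E$ is unchanged by moves. It therefore attains its minimum over $\overline\Omega$ in the open set $\Omega$, and must be zero. Hence $\E$ spans $\R^d$; say $e_1,\dots,e_d$ is a basis.

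Let $W$ be a small enough ball around a given point of $\Omega$. If $x$ and $y=x+\sum_{j\le d}t_je_j$ lie in $W$, then $|t_j|\le1$ and the path from $x$ with successive steps $t_1e_1,\dots,t_de_d$ stays in $\Omega$. Since $\Omega$ is connected, any two of its points are thus joined by finitely many moves. Fix one such ball $W$ and a continuous $\varphi\not\equiv0$ with $0\le\varphi\le1_W$. The change of variables $(t_1,\dots,t_d)\mapsto y$ gives $c_1>0$ such that
\begin{equation}\label{local}
K_1^df\ge c_1\<\varphi,f\>\,\varphi\qquad(f\ge0).
\end{equation}

Now extend $K_1$ to $\overline\Omega$ by
\[
\overline Kf(x)=\frac1{2p}\sum_j\int_{I_j(x)}f(x+te_j)\,dt,\qquad
I_j(x)=\{t\in[-1,1]:\ x+te_j\in\overline\Omega\}.
\]
This agrees with $K_1f$ on $\Omega$, because a chord through a point of $\Omega$ meets $\partial\Omega$ only at its ends. As $\Omega$ is a polytope, the endpoints of the interval $I_j(x)$ are a maximum and a minimum of finitely many affine functions of $x$. So $\overline K$ preserves continuity on $\overline\Omega$, and the sets $U_n=\{\overline K{}^n\varphi>0\}$ are open in $\overline\Omega$.

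If there is a move from $x$ to $y$, and $x$ or $y$ lies in $U_n$, then $x\in U_{n+1}$. Indeed, the corresponding interval $I_j(x)$ has positive length, and on it $t\mapsto\overline K{}^n\varphi(x+te_j)$ is continuous, nonnegative and not identically zero. Every point has a move, so the $U_n$ increase. Every point is joined to $U_0$ by moves, so they cover $\overline\Omega$. By compactness, $K_1^n\varphi\ge c_2>0$ on $\Omega$ for some $n$. Apply \eqref{local} to $K_1^nf$ and use the symmetry of $K_1$:
\[
K_1^{2n+d}f\ge c_1\<K_1^n\varphi,f\>\,K_1^n\varphi\ge c_1c_2^2\int f\,d\pi .\qedhere
\]
\end{proof}

\section{The Spectrum of the Metropolis Operator}\label{sec2}

For $h>0$ set $L_h=h^{-2}(1-M_h)$ and $Q_h(u)=\<L_hu,u\>$, $u\in L^2$. The limiting form is
\[
Q_0(u)=\frac1{6p}\sum_{j=1}^p\|\partial_{e_j}u\|^2,\qquad u\in H^1(\Omega).
\]
When $\E$ spans $\R^d$, it is comparable to $\|\nabla u\|^2$. The associated self-adjoint operator $L_0$ is $-\frac1{6p}\sum_j\partial_{e_j}^2$ with its Neumann condition, denoted by $-\Delta_\E$ in \cite{DLM}. By Rellich's theorem it has compact resolvent. Let $0=\nu_0<\nu_1<\cdots$ be its distinct eigenvalues and $m_0=1,m_1,\dots$ their multiplicities.

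For $h\ge0$ and $k\ge0$, put
\[
\lambda_k(h)=\inf_{\dim V=k+1}\ \max_{u\in V,\ \|u\|=1}Q_h(u),\qquad\lambda_k=\lambda_k(0),
\]
where $V$ runs over subspaces of the domain of $Q_h$. The min-max principle \cite[Section XIII.1]{RS} says that the $\lambda_k(h)$ lying below the essential spectrum of $L_h$ are exactly the eigenvalues below it, repeated according to multiplicity. In particular the sequence $(\lambda_k)$ lists each $\nu_j$ exactly $m_j$ times.

\begin{thm}\label{spec}
Let $\E$ be weakly incoming to $\Omega$. There are $\delta_0\in(0,\frac12)$ and $C>0$ with the following properties, eigenvalues being counted with multiplicity.
\begin{enumerate}
\item[i)] For $0<h\le1$, one has $\Spec(M_h)\subset[-\frac13,1]\subset[-1+\delta_0,1]$, the eigenvalue $1$ is simple, and the spectrum is discrete in $[1-\delta_0,1]$.

\item[ii)] For $0<h\le1$ and $0\le\lambda\le\delta_0h^{-2}$, the operator $M_h$ has at most $C(1+\lambda)^{d/2}$ eigenvalues in $[1-h^2\lambda,1]$.

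\item[iii)] For each $k$, $0\le\lambda_k-\lambda_k(h)=O(h)$ as $h\to0$. Consequently, given $R,\varepsilon>0$, for all small $h$,
\[
\Spec(L_h)\cap(0,R]\subset\bigcup_{j\ge1}[\nu_j-\varepsilon,\nu_j+\varepsilon],
\]
and $L_h$ has exactly $m_j$ eigenvalues in $[\nu_j-\varepsilon,\nu_j+\varepsilon]$ whenever $\nu_j\le R$ and this interval contains no other $\nu_i$.
\end{enumerate}
\end{thm}

The proof uses the following averaging operators. Translate $\Omega$ so that $0\in\Omega$, and fix $a\in(0,1]$ such that $a\sum_jt_je_j\in\Omega$ for all $t\in[-1,1]^p$. Let $\tau_1,\dots,\tau_p$ be independent with law $\frac34(1-t^2)\,dt$ on $[-1,1]$, and define
\[
Y=a\sum_{j=1}^p\tau_je_j,\qquad T_ru(x)=\Ex\,u\big((1-r)x+rY\big)\quad(x\in\Omega,\ 0<r\le1).
\]
Since $\E$ contains a basis, $Y$ has a density bounded by some $B\ge1$. By convexity, $T_r$ is a Markov kernel on $\Omega$, and its density satisfies
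\begin{equation}\label{dens}
0\le T_r(x,y)\le Br^{-d}.
\end{equation}
The particular law of $Y$ will matter only in Lemma~\ref{smooth}. For the rest of the section $\E$ is weakly incoming, $N$ and $c$ are given by Lemma~\ref{doeblin}, and
\[
\delta=\min(c/B,\,1/2),\qquad A=16N/\delta .
\]

\begin{prop}\label{minor}
For $0<h\le1$, $x\in\Omega$ and Borel $f\ge0$, one has $M_h^Nf(x)\ge\delta\,T_hf(x)$.
\end{prop}

\begin{proof}
The homothety $\phi(y)=(1-h)x+hy$ maps $\Omega$ into itself, and $\phi(y+te_j)=\phi(y)+hte_j$. Hence \eqref{K} gives $(K_hf)\circ\phi\ge K_1(f\circ\phi)$ on $\Omega$ for every $f\ge0$. Iterate $N$ times, evaluate at the fixed point $x$ of $\phi$, and use \eqref{D}:
\[
M_h^Nf(x)\ge K_h^Nf(x)\ge K_1^N(f\circ\phi)(x)\ge c\int f\circ\phi\,d\pi\ge\frac cB\,\Ex f(\phi(Y)).\qedhere
\]
\end{proof}

\begin{lem}\label{compare}
For $h>0$, one has $Q_h\le Q_0$ on $H^1(\Omega)$. Moreover,
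\begin{equation}\label{PP}
\|u-T_ru\|^2\le Ar^2Q_h(u)\qquad\text{for }u\in L^2,\quad 0<h\le r\le1 .
\end{equation}
\end{lem}

\begin{proof}
Since $M_h^n$ is symmetric and Markov,
\begin{equation}\label{dir}
2\<(1-M_h^n)u,u\>=\iint|u(y)-u(x)|^2\,M_h^n(x,dy)\,\pi(dx).
\end{equation}
For $n=1$ this reads
\begin{equation}\label{Qh}
Q_h(u)=\frac1{4ph^2}\sum_j\int_{-1}^1\omega(hte_j)\,dt,\qquad
\omega(v)=\int_{\Omega\cap(\Omega-v)}|u(x+v)-u(x)|^2\,\pi(dx).
\end{equation}
A segment with ends in $\Omega$ lies in $\Omega$. Integrating along it and using Cauchy--Schwarz gives $\omega(v)\le\|\partial_vu\|^2$, first for smooth $u\in H^1$ and then, by density, for all $u\in H^1$. As $\int_{-1}^1t^2dt=\frac23$, this proves $Q_h\le Q_0$.

Cutting the segment into $k$ equal parts gives in the same way $\omega(kv)\le k^2\omega(v)$ for $u\in L^2$, so $Q_{kh}\le Q_h$. Also $h^3Q_h(u)=\frac1{4p}\sum_j\int_{-h}^h\omega(te_j)\,dt$ is nondecreasing in $h$. Choosing the integer $k$ with $r\le kh\le2r$, we get $Q_r\le(kh/r)^3Q_{kh}\le8Q_h$.

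Finally, use Jensen's inequality, then Proposition~\ref{minor} and \eqref{dir} with step $r$, then the bound $1-s^N\le N(1-s)$ on $[-1,1]$:
\begin{align*}
\|u-T_ru\|^2&\le\iint|u(y)-u(x)|^2\,T_r(x,y)\,\pi(dy)\,\pi(dx)\\
&\le\frac2\delta\<(1-M_r^N)u,u\>\le\frac{2N}\delta\,r^2Q_r(u)\le Ar^2Q_h(u).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Parts i and ii of Theorem \ref{spec}]
On functions extended by zero, $K_h$ is the restriction to $\Omega$ of a convolution whose Fourier multiplier is an average of values of $\sin s/s$. Since $\sin s/s\ge-\frac13$, Plancherel's formula gives
\[
\<M_hu,u\>\ge\<K_hu,u\>\ge-\tfrac13\|u\|^2 .
\]
The function $T_1u$ is constant, so \eqref{PP} with $r=1$ gives $\|u\|^2\le AQ_h(u)$ for $u\perp1$. Thus $1$ is a simple eigenvalue and $\lambda_1(h)\ge1/A$.

Let $0\le\lambda\le(4Ah^2)^{-1}$ and $r=\max(1,4A\lambda)^{-1/2}\in[h,1]$. Let $u_1,\dots,u_n$ be orthonormal in the spectral subspace of $M_h$ for $[1-h^2\lambda,1]$. Then $Q_h(u_i)\le\lambda$, so $\|u_i-T_ru_i\|\le\frac12$ by \eqref{PP}, and $\|T_ru_i\|\ge\frac12$. By Bessel's inequality and \eqref{dens},
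\[
\frac n4\le\sum_{i=1}^n\|T_ru_i\|^2\le\iint T_r(x,y)^2\,\pi(dy)\,\pi(dx)\le Br^{-d}.
\]
The spectral subspace therefore has dimension at most $4B\max(1,4A\lambda)^{d/2}$. With $\delta_0=1/(8A)$, this proves both the discreteness and Part ii.
\end{proof}

Part iii requires an approximate converse of the inequality $Q_h\le Q_0$.

\begin{lem}\label{smooth}
Let $0<r<1$, $h=ar$ and $u\in L^2$. Then $T_ru\in H^1(\Omega)$ and
\[
Q_0(T_ru)\le(1-r)^{2-d}\,Q_h(u).
\]
\end{lem}

\begin{proof}
Since $T_r$ and $Q_h$ are continuous on $L^2$ and $Q_0$ is closed, we may assume $u\in C_c^\infty(\Omega)$. Fix $j$ and let $X=(1-r)x+h\sum_{i\ne j}\tau_ie_i$. By the choice of $a$, $X+hte_j\in\Omega$ for $x\in\Omega$ and $|t|\le1$. An integration by parts in $t$ gives
\begin{align*}
\partial_{e_j}T_ru(x)&=(1-r)\,\Ex\int_{-1}^1(\partial_{e_j}u)(X+hte_j)\,\tfrac34(1-t^2)\,dt\\
&=\frac{3(1-r)}{2h}\,\Ex\int_{-1}^1t\,\big(u(X+hte_j)-u(X)\big)\,dt .
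\end{align*}
Square, apply Cauchy--Schwarz, and integrate in $x$. The map $x\mapsto X$ has Jacobian $(1-r)^d$, so
\[
\|\partial_{e_j}T_ru\|^2\le\frac{3(1-r)^{2-d}}{2h^2}\int_{-1}^1\omega(hte_j)\,dt .
\]
Sum over $j$, divide by $6p$ and compare with \eqref{Qh}.
\end{proof}

\begin{proof}[Proof of Part iii of Theorem \ref{spec}]
The inequality $Q_h\le Q_0$ gives $\lambda_k(h)\le\lambda_k$ for all $h>0$. Fix $k$, put $r=h/a$, and take $h$ so small that $r<1$ and $r^2\lambda_k<\delta_0$. By Part i, $\lambda_0(h),\dots,\lambda_k(h)$ are then eigenvalues of $L_h$. Let $V$ be the span of $k+1$ corresponding orthonormal eigenfunctions. For $u\in V$, \eqref{PP} and Lemma~\ref{smooth} give
\[
\|T_ru\|\ge\big(1-r\sqrt{A\lambda_k}\big)\|u\|,\qquad Q_0(T_ru)\le(1-r)^{2-d}\lambda_k(h)\|u\|^2 .
\]
So $T_rV$ is a subspace of $H^1(\Omega)$ of dimension $k+1$. Using it in the definition of $\lambda_k$ yields
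\[
(1-r)^{d-2}\big(1-r\sqrt{A\lambda_k}\big)^2\,\lambda_k\le\lambda_k(h)\le\lambda_k ,
\]
which is the first assertion.

For the other two, choose $k$ with $\lambda_k>R+\varepsilon$. For small $h$ we have $\lambda_k(h)>R+\varepsilon$, so the spectrum of $L_h$ in $[0,R+\varepsilon]$ consists, with multiplicity, of those $\lambda_i(h)$, $i<k$, that lie there. It remains to note that $\lambda_0(h)=0$ and $\lambda_i(h)\to\lambda_i$.
\end{proof}

The spectral gap $g(h)=1-\sup(\Spec(M_h)\setminus\{1\})$ equals $h^2\lambda_1(h)$. We have thus shown that
\begin{equation}\label{gap}
h^2/A\le g(h)\le\nu_1h^2\quad(0<h\le1),\qquad g(h)=\nu_1h^2+O(h^3).
\end{equation}

\section{Total Variation Bounds}\label{sec3}

For a probability $\mu$ on $\Omega$, let $\|\mu-\pi\|_{TV}$ be the supremum of $|\mu(S)-\pi(S)|$ over Borel sets $S$. If $\mu$ has density $f$, this equals $\frac12\int|f-1|\,d\pi\le\frac12\|f-1\|$.

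\begin{thm}\label{tv}
Let $\E$ be weakly incoming to $\Omega$. There are $C,h_0>0$ such that, for $0<h\le h_0$ and $n\in\N$,
\[
\sup_{x\in\Omega}\|M_h^n(x,\cdot)-\pi\|_{TV}\le Ce^{-ng(h)} .
\]
\end{thm}

\begin{proof}
Write $g=g(h)$. By \eqref{gap}, we can choose $h_0\le1$ so that $Ng\le\delta/2$ for $h\le h_0$. In particular $g\le\frac14$.

Suppose first that the chain starts from a probability density $f\le Bh^{-d}$. By symmetry, its density at time $n$ is $f_n=M_h^nf$. Put $s_n=\|f_n\|^2$. Since $M_h\ge-\frac13$,
\[
s_n-s_{n+1}=\<(1+M_h)(1-M_h)f_n,f_n\>\ge\tfrac12h^2Q_h(f_n).
\]
For $h\le r\le1$, \eqref{PP} and \eqref{dens} now give the Nash-type inequality
\begin{equation}\label{nash}
s_n\le\|f_n-T_rf_n\|^2+2\<f_n,T_rf_n\>\le2A\frac{r^2}{h^2}(s_n-s_{n+1})+2Br^{-d}.
\end{equation}
Let $\kappa=2Ad$ and $r_n=h\sqrt{1+n/\kappa}$, and let $n_0$ be the first index with $r_{n_0}>1$. Then $n_0\le\kappa h^{-2}$. We claim that $s_n\le4Br_n^{-d}$ for $n\le n_0$. This is true for $n=0$. If it holds for some $n<n_0$, then \eqref{nash} with $r=r_n$ gives
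\[
s_{n+1}\le\Big(1-\frac d{n+\kappa}\Big)s_n+\frac{2Bd}{n+\kappa}\,r_n^{-d}
\le4Br_n^{-d}\Big(1-\frac{d}{2(n+\kappa)}\Big)\le4Br_{n+1}^{-d},
\]
the last step being $1-\frac d2t\le(1+t)^{-d/2}$ at $t=1/(n+\kappa)$. This proves the claim, and so $\|f_{n_0}-1\|^2\le s_{n_0}\le4B$.

On functions of mean zero, $M_h$ has norm at most $\max(1-g,\frac13)\le e^{-g}$. Also $n_0g\le\kappa\nu_1$ by \eqref{gap}. Hence, for $n\ge n_0$,
\begin{equation}\label{warm}
\|f_n\pi-\pi\|_{TV}\le\sqrt B\,e^{-(n-n_0)g}\le C_1e^{-ng},\qquad C_1=\sqrt B\,e^{\kappa\nu_1}.
\end{equation}
This holds for $n<n_0$ too, since the middle term is then at least $1$.

Now start the chain from a point $x$, and call $D_n$ the supremum in the theorem. By Proposition~\ref{minor},
\[
M_h^N(x,dy)=\delta\,T_h(x,y)\,\pi(dy)+(1-\delta)\,\rho_x(dy)
\]
for some probability $\rho_x$ on $\Omega$. Run $n$ more steps. By \eqref{dens}, the bound \eqref{warm} applies to the initial density $T_h(x,\cdot)$, while the chain started from $\rho_x$ ends within $D_n$ of $\pi$. Therefore
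\[
D_{n+N}\le\delta C_1e^{-ng}+(1-\delta)D_n .
\]
Since $Ng\le\delta/2\le\frac14$, the numbers $w_n=e^{ng}D_n$ satisfy $w_{n+N}\le C_1+e^{-\delta/2}w_n$, and $w_n\le2$ for $n<N$. So $w_n\le\max\big(2,\,C_1/(1-e^{-\delta/2})\big)$ for all $n$, and this bound does not depend on $h$.
\end{proof}

\section{Norm Convergence of the Resolvents}\label{sec4}

Theorem 4.1 of \cite{DLM} states that $L_h\to L_0$ in the strong resolvent sense. Lemmas~\ref{compare} and~\ref{smooth} give convergence in operator norm.

\begin{thm}\label{res}
Let $\E$ be weakly incoming to $\Omega$ and let $z\in\C\setminus[0,\infty)$. Then, on the complex space $L^2$,
\[
\big\|(L_h-z)^{-1}-(L_0-z)^{-1}\big\|=O(h)\qquad\text{as }h\to0 .
\]
\end{thm}

\begin{proof}
For $h\ge0$ let $G_h=(1+L_h)^{-1}$, and let $f$ be real with $\|f\|=1$. Then $\<G_hf,f\>$ is the maximum of
\[
J_h(u)=2\<f,u\>-\|u\|^2-Q_h(u).
\]
It is attained at $u_h=G_hf$, and $\|u_h\|^2+Q_h(u_h)\le1$. Since $Q_h\le Q_0$, we have $G_0\le G_h$. For $0<h\le a/2$, \eqref{PP} and Lemma~\ref{smooth} give $J_0(T_{h/a}u_h)\ge J_h(u_h)-Ch$, with $C$ independent of $f$ and $h$. Thus $0\le G_h-G_0\le Ch$. For general $z$, use the identity
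\[
(L_h-z)^{-1}-(L_0-z)^{-1}=F_h(G_h-G_0)F_0,\qquad F_h=1+(1+z)(L_h-z)^{-1},
\]
in which $F_h$ is bounded uniformly in $h\ge0$.
\end{proof}

\section{A Generalization}\label{sec5}

Beyond the conclusion of Lemma~\ref{doeblin}, Sections~\ref{sec2}--\ref{sec4} use only that $\Omega$ is bounded, open and convex. This allows some curved boundaries. The family $\E$ remains finite: the variant of \cite[Section 5]{DLM}, with a continuum of directions, is not treated here.

\begin{prop}
Let $\Omega\subset\R^d$ be a nonempty bounded open convex set. Suppose that for every $x\in\partial\Omega$ one of the lines $x+\R e_j$ meets $\Omega$. Then the conclusions of Theorems~\ref{spec}, \ref{tv} and~\ref{res} hold.
\end{prop}

\begin{proof}
Only the proof of Lemma~\ref{doeblin} has to be adapted. Allow only the moves that end in $\Omega$; by hypothesis and convexity, every point of $\overline\Omega$ has one. Define $\overline Kf(x)$, for $x\in\overline\Omega$, by the formula for $K_1f(x)$ in \eqref{K}. By Fatou's lemma, $\overline K$ preserves the class of nonnegative lower semicontinuous functions, so the sets $U_n$ are still open in $\overline\Omega$. For a move from $x$ to $y$, the segment $(x,y]$ lies in $\Omega$. Hence $x\in U_{n+1}$ as soon as $x$ or $y$ lies in $U_n$. The rest is unchanged.
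\end{proof}

The hypothesis holds when $\partial\Omega$ is $C^1$ and $\E$ spans $\R^d$, since at each boundary point some $e_j$ is then not tangent. Compare \cite{RR}, where the Gibbs sampler is shown to be uniformly ergodic on regions with $C^2$ boundary.

\end{document}
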